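\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\id}{\mathrm{id}}
\newcommand{\nc}{\mathrm{nc}}

\title{An Elementary Proof of the Equivariance Constraints\\
for Arbitrary Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivariant layers can be computed because the infinitely many
constraints imposed by a Lie group reduce to finitely many. Finzi,
Welling, and Wilson proved this reduction for all Lie groups with
finitely many components, using dense finitely generated subgroups. The
standard shorter proof writes group elements as products of
exponentials. In this work we prove the full theorem in a few lines from
the chain rule and the mean value theorem, with no exponential map, no
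inverse function theorem, and no subgroup theory. The argument rests on
a classical identity for orbit maps. It applies to every list of
discrete generators that is valid for all representations, and it
extends to infinite dimensions.
\end{abstract}

\section{Introduction}

Models of molecules, particle collisions, and mechanical systems are
often required to respect a continuous symmetry. Each group element then
places a linear constraint on the weights, and these constraints must be
replaced by a finite system before a computer can solve them. The main
theorem of \citet[Theorem 1]{finzi2021} supplies such a system. It has
one matrix equation for each of $D$ basis elements of the Lie algebra
and one for each of $M$ discrete generators.

The difficult direction is that the finite system loses nothing. The
usual way to show this is to factor an arbitrary group element into
pieces that visibly fix a solution $v$, so the work lies in proving that
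a factorization exists. In this work we look at the function
$g\mapsto\rho(g)v$ instead. The Lie algebra equations force its
derivative to vanish, and the discrete equations determine the constants
of integration.

The paper provides the following:
\begin{itemize}
\item We prove the theorem at full strength, with generators that do not
depend on the representation. The proof uses nothing about Lie groups
beyond the definitions, and is given in its entirety in
Appendix~\ref{app:proof}.
\item We check that the hypothesis placed on the discrete generators is
the weakest possible. For a group with $\nc(G)$ components it can be met
with $M\le\log_2\nc(G)$, where the original proof gives
$M\le D+1+\nc(G)$.
\item We carry the argument over to infinite dimensional
representations, a case that \citet{finzi2021} assert in a footnote.
\end{itemize}

\section{Related Work}

The proof of \citet{finzi2021} writes each group element as a single
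exponential times a word in the discrete generators. To obtain this
form, it invokes the theorem that a connected Lie group of dimension $D$
has a dense subgroup on $D+1$ generators \citep{winkelmann2003}.

Density can be avoided by a textbook fact: every element of the identity
component is a finite product of exponentials \citep{hall2015}. Adding
coset representatives gives the simplest proof that we know of in the
literature, and we take it as our baseline. \citet{otto2023} work from
this description of the group in extending the constraints to nonlinear
maps, and \citet{zhao2026} use it for symmetries of parameter spaces.
\citet{barthelemy2026} quote the connected case as a known result.
Another standard route is to show that the stabilizer of $v$ is a Lie
subgroup and to compute its Lie algebra
\citep[Theorem 9.4]{etingof2020}.

Closest to our argument are two classical uses of the chain rule. The
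first shows that an orbit map has constant rank
\citep[Theorem 7.25 and Proposition 7.26]{lee2013}. The second shows, by
logarithmic derivatives, that a homomorphism from a connected group is
determined by its differential. It is standard for infinite dimensional
groups, which may have no exponential map
(\citealp{milnor1984}; \citealp{neeb2006};
\citealp[Proposition 5.5.7]{glockner2026}). Our key step is the rank
zero case of the first computation. We claim no priority for it, and a
geometer may well regard its use here as folklore. Our contribution is
to show that this step alone carries the whole theorem, disconnected
groups included, so that the subgroup theory normally built on top of it
can be dropped.

\section{Background}

We need only the following definitions.

\medskip\noindent\textbf{Lie Groups.}
A real Lie group $G$ is a smooth manifold with a smooth multiplication
and inversion. Its Lie algebra $\mathfrak g$ is the tangent space at the
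identity $\id$, of dimension $D$. Discrete groups have $D=0$. We write
$df_g$ for the derivative of a map $f$ at the point $g$.

\medskip\noindent\textbf{Representations.}
A representation is a smooth homomorphism $\rho:G\to\mathrm{GL}(V)$.
Outside Appendix~\ref{app:infinite} the space $V$ is finite dimensional,
and complex spaces are regarded as real ones. The Lie algebra
representation $d\rho$ is the derivative of $\rho$ at $\id$. It is the
same map as in \citet{finzi2021}, as one sees by differentiating their
relation $\rho(e^{tA})=e^{t\,d\rho(A)}$ at $t=0$.

\medskip\noindent\textbf{Discrete Generators.}
A \emph{word} in $h_1,\dots,h_M\in G$ is a finite product of these
elements and their inverses, the empty word being $\id$. We call the
list \emph{complete} if every connected component of $G$ contains a
word. Examples are the empty list for a connected group, one reflection
for $\mathrm O(n)$, and any generating set for a finite group.

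\section{Equivariance from the Orbit Map}

\subsection{The Symmetry Constraint}

A linear layer $W$ between representations $\rho_1$ and $\rho_2$ is
equivariant when it is fixed by the representation
$\rho(g)W=\rho_2(g)W\rho_1(g)^{-1}$. The general problem is therefore to
find the vectors $v$ with
\begin{equation}\label{eq:sym}
\rho(g)v=v\qquad\text{for all }g\in G.
\end{equation}
Given a basis $A_1,\dots,A_D$ of $\mathfrak g$, the finite system that
is to replace \eqref{eq:sym} is
\begin{align}
d\rho(A_i)v&=0, & i&=1,\dots,D,\label{eq:lie}\\
(\rho(h_\ell)-I)v&=0, & \ell&=1,\dots,M.\label{eq:disc}
\end{align}

\subsection{From the Identity to the Whole Group}

All three equations are statements about the \emph{orbit map}
$f(x)=\rho(x)v$. Equation \eqref{eq:sym} says that $f$ is constant,
\eqref{eq:lie} says that its derivative vanishes at $\id$, and
\eqref{eq:disc} prescribes finitely many of its values. They are linked
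by the homomorphism property, written in the form
\begin{equation}\label{eq:key}
\boxed{\,f(x)=\rho(g)\,f(g^{-1}x)\,}
\end{equation}
Near any point $g$, then, $f$ is a copy of $f$ near $\id$. A derivative
that vanishes at $\id$ must vanish everywhere, leaving one value to be
determined on each component. Appendix~\ref{app:proof} gives the formal
statement and proof.

\subsection{Comparison with Earlier Proofs}

The table lists what each proof of sufficiency uses beyond the chain
rule, the mean value theorem, and the definition of connectedness. Here
$G^\circ$ is the identity component.

\begin{center}
\begin{tabular}{p{0.25\linewidth}p{0.66\linewidth}}
\toprule
Proof & Further ingredients\\
\midrule
Dense subgroups &
Construction of $\exp$; the identity $\rho(e^A)=e^{d\rho(A)}$; the
inverse function theorem; Winkelmann's theorem; components are cosets of
$G^\circ$.\\[3pt]
Products of exponentials &
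Construction of $\exp$; the identity $\rho(e^A)=e^{d\rho(A)}$; the
inverse function theorem; a connected group is generated by any
neighborhood of $\id$; components are cosets of $G^\circ$.\\[3pt]
Stabilizers &
The constant rank or closed subgroup theorem; the Lie algebra of a
stabilizer; a Lie subgroup of full dimension contains $G^\circ$;
components are cosets of $G^\circ$.\\[3pt]
Appendix~\ref{app:proof} & None.\\
\bottomrule
\end{tabular}
\end{center}

The second and third proofs are brief once their ingredients are
granted. Ours is about as brief with none of them granted. Its two
calculus facts are no added cost, since both already enter the usual
proof of the inverse function theorem.

\section{Discussion}

We have derived the finite equivariance constraints from the fact that a
function with zero derivative is locally constant. Little remains to be
removed: in the form that covers function spaces, the theorem contains
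the one variable version of this fact as a special case
(Appendix~\ref{app:infinite}). The argument does not produce the
factorization of group elements used by \citet{finzi2021}, but that
factorization is part of neither their theorem nor their solver. To
validate the discrete generators for a new group, it is enough to check
that their words reach every component.

\appendix

\section{Overview}

Appendix~\ref{app:proof} proves the main theorem and depends on nothing
after it. Appendix~\ref{app:generators} determines which lists of
discrete generators are valid. Appendix~\ref{app:infinite} treats
infinite dimensional representations.

\section{The Finite Constraints are Necessary and Sufficient}
\label{app:proof}

\begin{theorem}\label{thm:main}
Let $G$ be a real Lie group, $A_1,\dots,A_D$ a basis of its Lie algebra,
and $h_1,\dots,h_M$ a complete list, so that every component of $G$
contains a word in the $h_\ell$. For every representation $\rho$ on $V$
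and every $v\in V$,
\[
\rho(g)v=v\ \text{ for all }g\in G
\quad\Longleftrightarrow\quad
\begin{cases}
d\rho(A_i)v=0, & i=1,\dots,D,\\
(\rho(h_\ell)-I)v=0, & \ell=1,\dots,M.
\end{cases}
\]
In particular, if $G$ has finitely many components, one may take the
$h_\ell$ to be one point from each component that does not contain
$\id$.
\end{theorem}

\noindent\textbf{Proof:}
Put $f(x)=\rho(x)v$. Then $df_{\id}(A)=d\rho(A)v$, so the $D$ Lie
algebra equations say exactly that $df_{\id}=0$.

\medskip\noindent\textbf{Necessary:}
If $f$ is identically $v$, then $df_{\id}=0$ and $f(h_\ell)=v$.

\medskip\noindent\textbf{Sufficient:}
Fix $g\in G$ and let $L(x)=g^{-1}x$. Since $f=\rho(g)\circ f\circ L$ and
$L(g)=\id$, the chain rule gives
\[
df_g=\rho(g)\circ df_{\id}\circ dL_g=0 .
\]
This holds for every $g$. By the mean value theorem, applied to each
entry of $f$ along line segments, $f$ is constant on every coordinate
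ball. Its level sets are therefore open, so it is constant on each
connected component. Each component contains a word $w$, and $f(w)=v$
because every $\rho(h_\ell)$, and hence its inverse, fixes $v$. Thus $f$
is identically $v$.\hfill$\square$

\medskip\noindent\textbf{Relation to the Original Statement.}
The last sentence of Theorem~\ref{thm:main} gives Theorem~1 of
\citet{finzi2021}, with $M=\nc(G)-1$ and a single list for all $\rho$
and $v$. Their own lists are covered as well. For those lists every $g$
has the form $e^Aw$ with $w$ a word, and the path $t\mapsto e^{tA}w$
shows that $w$ lies in the component of $g$.

\section{Choosing the Discrete Generators}\label{app:generators}

The following standard group theory shows that the hypothesis of
Theorem~\ref{thm:main} cannot be weakened and is cheap to satisfy.

\begin{theorem}
Let $G$ have finitely many components. A list $h_1,\dots,h_M$ makes
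\eqref{eq:sym} equivalent to \eqref{eq:lie} and \eqref{eq:disc} in every
representation if and only if it is complete. There is a complete list
with $M\le\log_2\nc(G)$.
\end{theorem}

\noindent\textbf{Proof:}
The identity component $G^\circ$ is a normal subgroup whose cosets are
the components \citep[Chapter 7]{lee2013}. Let $\Gamma=G/G^\circ$, a
group of order $\nc(G)$, and let $S\le\Gamma$ be generated by the
classes of the $h_\ell$. The list is complete exactly when $S=\Gamma$,
and in that case Theorem~\ref{thm:main} applies.

Suppose $S\ne\Gamma$, and let $G$ permute the basis of
$\mathbb R^{\Gamma/S}$ by left multiplication of cosets. This
representation is constant on components, so it is smooth with
$d\rho=0$. The basis vector indexed by $S$ satisfies \eqref{eq:lie} and
\eqref{eq:disc}, but it is moved by any $g$ whose class lies outside
$S$.

For the bound, start from the empty list and append an element with
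class outside $S$ for as long as $S\neq\Gamma$. By Lagrange's theorem
each step at least doubles $|S|$, so $2^M\le\nc(G)$.\hfill$\square$

\section{Infinite Dimensional Representations}\label{app:infinite}

Let $\rho$ be a homomorphism from $G$ to the invertible linear maps of
an arbitrary real vector space $V$. We give $d\rho$ a meaning by testing
against a set $\Lambda$ of linear functionals that separates the points
of $V$ and is closed under $\lambda\mapsto\lambda\circ\rho(g)$ for all
$g$. For bounded operators on a Banach space, the continuous dual will
do. Call $v$ \emph{differentiable} if each function
$f_\lambda(x)=\lambda(\rho(x)v)$ is differentiable at $\id$ and there
are vectors $d\rho(A_i)v\in V$ with
\[
(df_\lambda)_{\id}(A_i)=\lambda\big(d\rho(A_i)v\big)
\qquad\text{for all }\lambda\in\Lambda .
\]

\begin{theorem}\label{thm:infinite}
The equivalence in Theorem~\ref{thm:main} holds for every differentiable
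$v\in V$.
\end{theorem}

\noindent\textbf{Proof:}
Since $\Lambda$ separates points, \eqref{eq:lie} says that
$(df_\lambda)_{\id}=0$ for all $\lambda\in\Lambda$.

\medskip\noindent\textbf{Necessary:}
If $v$ is fixed by $G$, then \eqref{eq:disc} holds and every $f_\lambda$
is constant.

\medskip\noindent\textbf{Sufficient:}
Identity \eqref{eq:key} becomes
$f_\lambda(x)=f_{\lambda\circ\rho(g)}(g^{-1}x)$. By the chain rule,
$f_\lambda$ is differentiable at each $g$ with derivative zero. As
before it is constant on components, and it equals $\lambda(v)$ at every
word. Hence $\lambda(\rho(g)v)=\lambda(v)$ for all $\lambda$ and $g$,
which gives \eqref{eq:sym}.\hfill$\square$

\medskip
For example, let $G=\mathbb R$ act on functions
$F:\mathbb R\to\mathbb R$ by $(\rho(t)F)(u)=F(u-t)$, and let $\Lambda$
consist of the point evaluations. A differentiable function has
$d\rho(1)F=-F'$, and the empty list is complete.
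Theorem~\ref{thm:infinite} then says that $F$ is constant if and only if
$F'=0$. This is the only consequence of the mean value theorem that our
proof uses.

\end{document}
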